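# Exact rate of convergence of the kernel classification rule without a lower bound on the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The naive kernel classification rule is studied for a bounded feature vector whose density may vanish. For every Hölder continuous regression function, and for bandwidths at which the approximation error is negligible, the largest excess error probability allowed by the weak margin condition is computed up to a factor $1+o(1)$. The constant contains the density of the best sphere packing in $\mathbb R^d$. For a regular decision boundary and densities of smoothness $0\le s\le2$, the worst excess error has the exact order $h^{2+s}+\log(nh^d)/(nh^d)$, and the best bandwidth gives $(\log n/n)^{(2+s)/(d+2+s)}$. Two conjectures of Döring, Györfi and Walk on the estimation error are disproved by one infinitely differentiable density, and corrected versions are proved.

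AMS Classification: 62G10, 62H30.

Key words and phrases: classification error probability, kernel rule, margin condition, exact constant, sphere packing

## 1 Introduction

This paper concerns the error probability of the kernel rule in binary classification. We give matching upper and lower bounds on its rate of convergence when the density of the feature vector is not bounded away from zero.

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$, let $\mu$ be the distribution of $X$, and put
$$D(x)=2\,\mathbb P\{Y=1\mid X=x\}-1 .$$
Write $L(g)=\mathbb P\{g(X)\ne Y\}$ for a decision function $g$. The Bayes decision is $g^*=\mathbb I_{\{D>0\}}$. With $L^*=L(g^*)$, one has
$$L(g)-L^*=\int_{\{g\ne g^*\}}|D|\,d\mu$$
(Theorem 2.2 in Devroye, Györfi and Lugosi [6]). The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$.

Döring, Györfi and Walk [7] split the excess error of the kernel rule with bandwidth $h$ into an approximation error and an estimation error. For smooth problems with a density bounded away from zero, these have the orders $h^4$ and $1/(nh^d)$. They conjectured that the second order survives without the lower bound on the density. We show that the first order survives, while the second must be multiplied by a logarithm.

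Section 2 contains the conditions on $D$ and $\mu$, and Section 3 the rule and the decomposition of its error. The approximation error is determined in Section 4. The main results are in Section 5. Theorem 1 gives the exact worst case under the weak margin condition, Theorem 2 gives the exact rate for smooth densities, and Theorem 3 settles the conjectures.

## 2 Margin conditions

Throughout, $X$ takes values in a closed cube $Q$. The function $D:Q\to[-1,1]$ is fixed, takes both signs, and satisfies
$$|D(x)-D(z)|\le C\|x-z\|^\beta \tag{1}$$
with some $0<\beta\le1$. Only $\mu$ varies. The symbols $C,c'$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $n$, on $h$, or on the member $\mu$ of the class considered. Lebesgue measure is $\lambda$, and integrals involving negative powers of $|D|$ extend over $\{D\ne0\}$.

Kohler and Krzyżak [12] relaxed the margin condition of Mammen and Tsybakov [13] as follows.

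– *The weak margin condition.* For all $t>0$,
$$\int_{\{|D|\le t\}}|D|\,d\mu\le ct^{1+\alpha}. \tag{2}$$

We take $\alpha>0$ and $c\max|D|^\alpha>1$, and fix $t_0<\max|D|$ with $ct_0^\alpha\ge1$. A probability measure satisfies (2) automatically for $t\ge t_0$. Hence a measure of mass less than one that satisfies (2) still does so when the missing mass is added on $\{|D|>t_0\}$. We also apply (2) to functions $w\ge0$, meaning the measure $w\,d\lambda$.

The estimation error will be governed by two quantities that do not involve $\mu$:
$$G(t)=\lambda\{x\in Q:0<|D(x)|\le t\},\qquad H(t)=\int_{\{|D|>t\}}\frac{dx}{|D(x)|}.$$
Explicit constants are obtained under the following conditions.

– *The volume condition.* For some $A>0$ and $\gamma>0$,
$$G(t)\sim At^\gamma\qquad(t\downarrow0). \tag{3}$$

– *Regularity.* $D$ is the restriction of a $C^2$ function whose gradient does not vanish on $B_0=\{x\in Q:D(x)=0\}$, and $B_0\cap\partial Q$ has zero surface measure $\mathcal H^{d-1}$. In this case we take $\beta=1$.

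**Lemma 1.** *(a) If (3) holds with $\gamma=1$, then $H(t)\sim A\log(1/t)$ as $t\downarrow0$. Moreover, all densities below a given bound satisfy (2) with $\alpha=1$ and a common $c$.*

*(b) If $D$ is regular, then (3) holds with $\gamma=1$ and*
$$A=2\int_{B_0}\frac{d\mathcal H^{d-1}}{\|\nabla D\|}>0. \tag{4}$$

*(c) If $D$ is Lipschitz continuous, then $H(0)=\infty$.*

*Proof.* For (a), integrate by parts in $H(t)=\int_{(t,1]}y^{-1}dG(y)$, and note that $\int_{\{|D|\le t\}}|D|f\,d\lambda\le tG(t)\sup f$.

For (b), use $D$ as one of the coordinates near each point of $B_0$. A partition of unity and dominated convergence give (4). The integral is positive because $D$ has a zero in the interior of $Q$.

For (c), take a ball on which $D>0$ and a translate of it on which $D<0$. On each segment joining corresponding points, the integral of $1/|D|$ diverges at the first zero of $D$. Now apply Fubini's theorem. ■

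## 3 Kernel classification

Let $S_{x,h}$ be the closed ball with center $x$ and radius $h$. The naive kernel rule $g_{n,h}$ decides $1$ at $x$ exactly when
$$\sum_{i=1}^n(2Y_i-1)\mathbb I_{\{X_i\in S_{x,h}\}}>0 .$$
Put
$$k=nh^d,\qquad p(x)=\mu(S_{x,h}),\qquad \bar D_h(x)=\frac1{p(x)}\int_{S_{x,h}}D\,d\mu .$$
Note that $p>0$ $\mu$-almost everywhere. Let $\operatorname{sign}y=1$ for $y>0$, and $\operatorname{sign}y=-1$ otherwise.

Consider a sum of $n$ independent variables taking the values $1,-1,0$ with probabilities $p(1+\delta)/2$, $p(1-\delta)/2$, $1-p$. Let $\pi_n(p,\delta)$ be the probability that its sign differs from $\operatorname{sign}\delta$. The decomposition in [7] reads
$$R_{n,h}:=\mathbb E\{L(g_{n,h})\}-L^*=I_{n,h}+J_{n,h}, \tag{5}$$
with the approximation error and the estimation error
$$I_{n,h}=\int_{\{\operatorname{sign}\bar D_h\ne\operatorname{sign}D\}}|D|\,\big(1-\pi_n(p,\bar D_h)\big)\,d\mu,\qquad
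J_{n,h}=\int_{\{\operatorname{sign}\bar D_h=\operatorname{sign}D\}}|D|\,\pi_n(p,\bar D_h)\,d\mu .$$
We write $J(U)$ for the part of the last integral that comes from a set $U$. In asymptotic statements, $h=h_n$ satisfies
$$h\to0,\qquad k\to\infty. \tag{6}$$

For Lipschitz $D$ and without a lower bound on the density, Kohler and Krzyżak [12] obtained the rate $n^{-(1+\alpha)/(d+3+\alpha)}$. For regular $D$ and a bounded density this is $n^{-2/(d+4)}$. In that setting Blaschzyk and Steinwart [3] proved the rate $n^{-4/(2d+5)}$ for the histogram rule. We follow them in treating the regions near and far from $B_0$ separately. Csáji et al. [5] reached $n^{-2/(d+2)}$ for the histogram rule under an extra condition linking the density to $D$.

Audibert and Tsybakov [2] found the minimax rates when $D$ ranges over a Hölder class. For nearest neighbor rules with small densities, see Gadat, Klein and Marteau [8] and Cannings, Berrett and Samworth [4].

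The next lemma adapts the normal approximation in Proposition 2 of [7]. Here $\Phi$ is the standard normal distribution function.

**Lemma 2.** *Let $0<p\le1$, $0<|\delta|\le1$ and $u=np\delta^2$. With an absolute constant $C$,*
$$\pi_n(p,\delta)\le e^{-u/2}, \tag{7}$$
$$\big|u\,\pi_n(p,\delta)-u\,\Phi(-\sqrt u)\big|\le C|\delta|. \tag{8}$$
*Furthermore, $\pi_n(p,\delta)\le1/2$ if $\delta<0$, and $\pi_n(p,\delta)\ge\Phi(-\sqrt{2u})-C/\sqrt{np}$ if $|\delta|\le1/2$.*

*Proof.* Chernoff's bound gives $\pi_n\le(1-p+p\sqrt{1-\delta^2})^n$. This implies (7), and hence (8) for $|\delta|>1/2$. For $\delta<0$ the sum is stochastically smaller than a symmetric variable, so $\pi_n\le1/2$.

Let $|\delta|\le1/2$. A summand has variance $\sigma^2=p(1-p\delta^2)\ge3p/4$, and its centered third absolute moment is $m_3\le2\sigma^2$. By the nonuniform Berry–Esseen theorem (Petrov [14], Chapter V), the distribution function of the standardized sum differs from $\Phi$ at $y$ by at most $Cm_3\sigma^{-3}n^{-1/2}(1+|y|^3)^{-1}$. Thus
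$$|\pi_n-\Phi(-z)|\le\frac{C}{\sqrt{np}\,(1+z^3)},\qquad z=\sqrt{\frac u{1-p\delta^2}}\in[\sqrt u,\sqrt{2u}].$$
This gives the last assertion. It also gives (8), because $u/\sqrt{np}=|\delta|\sqrt u$ and $|\Phi(-z)-\Phi(-\sqrt u)|\le\delta^2\sqrt u\,e^{-u/2}$. ■

## 4 Approximation error

For regular $D$, Lemma 1 of [7] gives $I_{n,h}\le Ch^2$ if the density $f$ is bounded. Lemma 3 of [7] gives $I_{n,h}\le Ch^4$ if $Df$ has bounded second derivatives and $f$ is bounded away from zero. The order $h^4$ goes back to Hall and Kang [11]. We interpolate between these bounds and dispense with the lower bound on $f$.

For a function $f$ on $\mathbb R^d$ put $\|f\|_0=\sup|f|$. To define $\|f\|_s$, add to this the $s$-Hölder seminorm of $f$ if $0<s\le1$, and the $(s-1)$-Hölder seminorm of $\nabla f$ if $1<s\le2$.

Fix a $C^\infty$ density $K$ that is positive exactly on the open unit ball. A *bump* of mass $m$ and radius $r$ at $z$ is the function $mr^{-d}K((\cdot-z)/r)$. A sum $w$ of disjoint bumps of radius $r\le1$ and masses at most $m$ satisfies
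$$\|w\|_s\le Cmr^{-d-s}. \tag{9}$$

Fix a bump $f_0$ of mass one, supported in the interior of $Q\cap\{D<0\}$, and fix $\Lambda\ge\|f_0\|_s+1$. Let $\mathcal F_s$ be the class of densities that vanish outside $Q$ and satisfy $\|f\|_s\le\Lambda$. If $w\ge0$ vanishes outside $Q$ and $\int w\le1$, we call $w+(1-\int w)f_0$ the *completion* of $w$. It belongs to $\mathcal F_s$ if $\|w\|_s\le1$.

**Proposition 1.** *Let $D$ be regular, $0\le s\le2$ and $b>0$. For all small $h$, all $n$ and all $f\in\mathcal F_s$,*
$$I_{n,h}\le Ch^{2+s},\qquad J(\{|D|\le bh\})\le C_b\big(h^{2+s}+1/k\big).$$

*Proof.* We first show that if $s>0$, $f(x)\ge h^s$ and $\|z-x\|\le(1+\sqrt d)h$, then
$$|f(z)-f(x)|\le C\sqrt{f(x)h^s}. \tag{10}$$
This is clear for $s\le1$. For $s>1$ we use the argument behind Glaeser's inequality [9]. A step of length $r$ against the gradient gives $0\le f(x)-r\|\nabla f(x)\|+\Lambda r^s$. With $r=f(x)^{1/s}$ we get
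$$h\|\nabla f(x)\|\le Cf(x)\big(h^s/f(x)\big)^{1/s}\le C\sqrt{f(x)h^s},$$
since $1/s\ge1/2$. Taylor's formula yields (10).

The signs of $\bar D_h$ and $D$ agree on $\{|D|>Ch\}$. After enlarging $b$, it therefore suffices to consider $\{|D|\le bh\}$. Partition $Q$ into congruent cubes of side between $h/2$ and $h$. On the cubes that meet this set we have $|D|\le Ch$, so by Lemma 1(b) there are $O(h^{1-d})$ of them. On each such cube $E$ some partial derivative of $D$ is bounded away from zero, uniformly in $E$. Hence
$$\lambda\{x\in E:|D(x)|\le t\}\le Ch^{d-1}t\qquad(t>0). \tag{11}$$

Put $F=\sup_Ef$, and let $C_0\ge\Lambda$ be a large constant. If $F\le C_0h^s$, which always holds for $s=0$, then $\int_E|D|\,d\mu\le Ch^{d+1+s}$.

Otherwise (10) gives $|f-F|\le C\sqrt{Fh^s}\le F/2$ on every ball $S_{x,h}$ with $x\in E$. In particular these balls lie in $Q$, and $p(x)\ge c'Fh^d$. By the symmetry of the ball,
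$$\bar D_h(x)-D(x)=\frac1{p(x)}\int_{S_{x,h}}\nabla D(x)\cdot(z-x)\,\big(f(z)-F\big)\,dz+O(h^2).$$
Since $F\le\Lambda$, it follows that $|\bar D_h-D|\le\tau:=Ch^{1+s/2}/\sqrt F$ on $E$.

By (11), the set $E\cap\{|D|\le2\tau\}$ contributes at most $CF\tau^2h^{d-1}\le Ch^{d+1+s}$ to $R_{n,h}$. On the rest of $E$ there is no approximation error, and by (7) the estimation error is at most
$$\int_EF|D|\,e^{-c'kFD^2}dx\le\frac{Ch^{d-1}}k\sum_{j\ge0}(j+1)^2e^{-c'j^2}.$$
Here we applied (11) to the sets $\{j\le\sqrt{kF}\,|D|<j+1\}$. Summing over the cubes completes the proof. ■

This order is attained for every regular $D$.

**Proposition 2.** *Let $D$ be regular and $0\le s\le2$. For all $n$ and all $h>0$,*
$$\sup_{f\in\mathcal F_s}I_{n,h}\ge c'\min\{h,1\}^{2+s}.$$

*Proof.* Let $r_0$ be small, and first let $h=6r$ with $r\le r_0$. Near a point of $B_0$ in the interior of $Q$, choose points $z_j\in B_0$ with mutual distances greater than $12r$. Their number can be taken of order $r^{1-d}$. Let $e_j$ be the unit vector in the direction $\nabla D(z_j)$. On the ball of radius $r$ around $z_j\pm2re_j$ we have $ar\le\pm D\le a'r$, with constants $0<a<a'$.

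Put a bump of mass $m=c'r^{d+s}$ on each negative ball, and a bump of mass $ma/(2a')$ on each positive ball. By (9), the completion of their sum belongs to $\mathcal F_s$ if $c'$ is small.

If $x$ lies in a positive bump, then $S_{x,h}$ contains the corresponding pair and meets no other pair. Since $D<0$ on the support of $f_0$, we get $\bar D_h(x)<0<D(x)$. Lemma 2 now gives $I_{n,h}\ge c'r^{1-d}\cdot r\cdot r^{d+s}$.

For $h>6r_0$, use a single pair with $r=r_0$. ■

## 5 Estimation error

Döring, Györfi and Walk [7] conjectured that
$$J_{n,h}\le C/k\quad\text{whenever $X$ is bounded and has a density,} \tag{12}$$
$$J_{n,h}\ge c'/k\quad\text{whenever $X$ has a bounded density,} \tag{13}$$
where the constants may depend on the distribution. Hall and Kang [11] had shown that unbounded features with Pareto tails can produce an error of larger order than $1/k$.

Let $M(\ell)$ be the largest number of points with mutual distances greater than one in a closed cube of side $\ell$. Then
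$$\rho_d:=\lim_{\ell\to\infty}\frac{M(\ell)}{\ell^d}=\frac{2^d\Delta_d}{V_d},$$
where $\Delta_d$ is the maximal density of a sphere packing and $V_d$ is the volume of the unit ball. For example, $\rho_1=1$ and $\rho_2=2/\sqrt3$. Define the measure
$$\xi(dx)=\mu(dx)/p(x).$$
The next lemma is a sharp form of the covering bound (5.1) in Györfi et al. [10]. It is the Caro–Wei inequality of graph theory, with its usual proof by random ordering (see Alon and Spencer [1]).

**Lemma 3.** *For every $\mu$ and every cube $E$ of side $\ell h$, one has $\xi(E)\le M(\ell)$.*

*Proof.* From an independent sequence $X_1,X_2,\dots$ with distribution $\mu$, keep those $X_i\in E$ for which $S_{X_i,h}$ contains no earlier point. The kept points have mutual distances greater than $h$, so there are at most $M(\ell)$ of them. Their expected number is $\sum_{i\ge1}\int_E(1-p)^{i-1}d\mu=\xi(E)$. ■

At $u=z^2$, the function $u\Phi(-\sqrt u)$ has derivative $\Phi(-z)-z\Phi'(z)/2$. This expression decreases from $1/2$ for $z^2<3$, and afterwards increases to zero. So the function is concave and increasing up to its unique maximum point $u^*\approx1.42$. Its maximum is
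$$\kappa=\max_{u\ge0}u\Phi(-\sqrt u)\approx0.1657 .$$
Put $\varphi(u)=u\Phi(-\sqrt u)$ for $u\le u^*$, and $\varphi(u)=\kappa$ for $u>u^*$. Then $\varphi$ is concave, nondecreasing and continuously differentiable, and
$$\kappa\min\{1,u/u^*\}\le\varphi(u)\le\min\{\kappa,u/2\},\qquad\varphi(au)\le a\varphi(u)\quad(a\ge1). \tag{14}$$

We now define the rate $\Psi(k)$. If $H(0)=\infty$, let
$$\Psi(k)=\sup_w\Gamma_k(w),\qquad\Gamma_k(w)=\frac{\rho_d}k\int_Q\frac{\varphi(kwD^2/\rho_d)}{|D|}\,dx,$$
where $w$ runs over the nonnegative functions satisfying (2).

If $H(0)<\infty$, let
$$\Psi(k)=\frac{\rho_d}k\int_Q\psi(D(x))\,dx,\qquad\psi(\delta)=|\delta|\sup_{v\ge0}v\,\Pi(v,\delta).$$
Here $\Pi(v,\delta)=\mathbb P\{\operatorname{sign}(N_+-N_-)\ne\operatorname{sign}\delta\}$ for independent Poisson variables $N_\pm$ with means $v(1\pm\delta)/2$, and $\psi(0)=0$. Passing to the limit in (7) gives $\Pi(v,\delta)\le e^{-v\delta^2/2}$. Hence $\psi$ is continuous away from zero and $\psi(\delta)\le1/|\delta|$. Also $\psi(\delta)>0$ for $\delta>0$, so the integral is finite and positive.

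**Lemma 4.** *Let $H(0)=\infty$ and $k\to\infty$.*

*(a) One has $k\Psi(k)\to\infty$ and $\Psi(k)\asymp t_k^{1+\alpha}$, where $t_k=\inf\{t>0:H(t)\le kt^{1+\alpha}\}$.*

*(b) If (3) holds with $\gamma=1$, then*
$$\Psi(k)\sim\frac{\kappa A\rho_d}{1+\alpha}\cdot\frac{\log k}k .$$

*(c) If (3) holds with $\gamma<1$, and $q=2+\alpha-\gamma$, then*
$$\Psi(k)\sim c(1+\alpha)\left(\frac{\gamma A\rho_d}{c(1+\alpha)k}\right)^{(1+\alpha)/q}\int_0^\infty\varphi(y^q)\,y^{\gamma-2}\,dy .$$

*Proof.* For every $t>0$,
$$\kappa\min\Big\{\frac{\rho_dH(t)}k,\frac{ct^{1+\alpha}}{u^*}\Big\}\le\Psi(k)\le\frac{\kappa\rho_dH(t)}k+\frac{ct^{1+\alpha}}2. \tag{15}$$
The upper bound follows from (2) and (14) by splitting the integral at $|D|=t$. For the lower bound, where we may assume $H(t)>0$, take
$$w=\frac{\rho_dv}{kD^2}\,\mathbb I_{\{|D|>t\}},\qquad v=\min\Big\{u^*,\frac{ckt^{1+\alpha}}{\rho_dH(t)}\Big\}.$$
Then $\int|D|w\le ct^{1+\alpha}$, so (2) holds, and $\Gamma_k(w)=\rho_d\varphi(v)H(t)/k$.

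With $t$ fixed, (15) gives $\liminf k\Psi(k)\ge\kappa\rho_dH(t)$, which is arbitrarily large. The choices $t=t_k/2$ and $t=2t_k$ complete (a). For (b), use Lemma 1(a), with $t^{1+\alpha}=(\log k)^2/k$ in the lower bound and $t^{1+\alpha}=1/k$ in the upper bound.

For (c), put
$$\theta^q=\frac{\gamma A\rho_d}{c(1+\alpha)k},\qquad w_0=\frac{c(1+\alpha)}{\gamma A}|D|^{\alpha-\gamma}.$$
Then $kw_0D^2/\rho_d=(|D|/\theta)^q$, and (3) gives
$$\int_{\{|D|\le t\}}|D|w_0\,dx\sim ct^{1+\alpha}\qquad(t\downarrow0). \tag{16}$$
The function $\varphi(y^q)/y$ is continuous and at most $C\min\{1,1/y\}$. Moreover $G(\theta y)/\theta^\gamma\to Ay^\gamma$ and $G(t)\le Ct^\gamma$. Therefore
$$\Gamma_k(w_0)=\frac{\rho_d}{k\theta}\int\frac{\varphi(y^q)}y\,dG(\theta y)\sim c(1+\alpha)\theta^{1+\alpha}\int_0^\infty\varphi(y^q)y^{\gamma-2}dy .$$

For every $\varepsilon>0$, the function $(1-\varepsilon)w_0\mathbb I_{\{|D|\le t\}}$ satisfies (2) if $t$ is small. The truncation costs only $O(1/k)=o(\theta^{1+\alpha})$, which proves the lower bound.

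If $w$ satisfies (2), concavity gives
$$\Gamma_k(w)-\Gamma_k(w_0)\le\int\varphi'\big((|D|/\theta)^q\big)\,|D|\,(w-w_0)\,dx .$$
The factor $\varphi'((|D|/\theta)^q)$ is a mixture, of total weight $1/2$, of indicators $\mathbb I_{\{|D|\le t\}}$ with $t\le3\theta$. By (2) and (16), the right side is at most $o(\theta^{1+\alpha})$, uniformly in $w$. ■

The comparison of the estimation error with $\Psi(k)$ is made cell by cell. Fix a small $\varepsilon>0$. The constants in the symbols $O(\cdot)$ below do not depend on $\varepsilon$. Choose $\ell_0$ so large that for $\ell\ge\ell_0$ both
$$M=M(\ell)\quad\text{and}\quad M'=M\big((\ell-4)/(1+2\varepsilon)\big)$$
equal $(1+O(\varepsilon))N$, where $N=\rho_d\ell^d$. For small $h$, partition $Q$ into congruent cubes $E$, called *cells*, of side $\ell h$ with $\ell_0\le\ell\le2\ell_0$. Then $N/n=\rho_d\lambda(E)/k$, and Lemma 3 gives
$$\xi(E)/n=O(\lambda(E)/k). \tag{17}$$

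Let $x_E$ be the center of $E$, and put $\delta_E=|D(x_E)|$. By (1) there is $b=b(\varepsilon)$ such that $|D(z)-D(x_E)|\le\varepsilon bh^\beta$ for all $z\in Q$ within distance $h$ of $E$. Call $E$ *good* if $\delta_E\ge bh^\beta$. On all other cells, $|D|\le2bh^\beta$.

We say that $E$ is *packed* if the restriction of $\mu$ to $E$ consists of $M'$ bumps of radius $\varepsilon h$ and equal mass, whose centers are more than $(1+2\varepsilon)h$ apart and at least $2h$ from the boundary of $E$. A ball $S_{x,h}$ centered in such a bump contains that bump and no other mass. Thus $p(x)$ equals the mass of a bump, and $\xi(E)=M'$. Put
$$W_E(m)=\frac N{n\delta_E}\,\varphi\Big(\frac{n\delta_E^2\,m}N\Big),\qquad0\le m\le\infty .$$

**Proposition 3.** *There is no approximation error on good cells. With $u(x)=np(x)\bar D_h(x)^2$, every Borel subset $U$ of their union satisfies*
$$J(U)=O\Big(\frac1n\int_U\frac{d\xi}{|D|}\Big),\qquad J(U)=\int_U|D|\,\Phi(-\sqrt u)\,d\mu+O\Big(\frac{\xi(U)}n\Big). \tag{18}$$
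*For every good cell $E$,*
$$J(E)\le(1+O(\varepsilon))\,W_E(\mu(E))+O(\lambda(E)/k). \tag{19}$$
*If $E$ is packed with bumps of mass $\min\{m/M',\,u^*/(n\delta_E^2)\}$, then*
$$J(E)=(1+O(\varepsilon))\,W_E(m)+O(\lambda(E)/k). \tag{20}$$

*Proof.* On a good cell, both $D$ and $\bar D_h$ equal $(1+O(\varepsilon))D(x_E)$. So their signs agree, and
$$J(U)=\frac1n\int_U\frac{|D|}{\bar D_h^2}\,u\,\pi_n(p,\bar D_h)\,d\xi .$$
Now (7) and (8) give (18). Together with (17), this yields
$$J(E)=\frac{1+O(\varepsilon)}{n\delta_E}\int_Eu\,\Phi(-\sqrt u)\,d\xi+O(\lambda(E)/k).$$
Since $\varphi(0)=0$ and $\xi(E)\le M$, Jensen's inequality bounds the integral by $M\varphi(M^{-1}\int_Eu\,d\xi)$. Here $\int_Eu\,d\xi=(1+O(\varepsilon))n\delta_E^2\mu(E)$, so (19) follows from (14).

In the packed case, $\xi(E)=M'$ and $u=(1+O(\varepsilon))\min\{n\delta_E^2m/M',u^*\}$ on the bumps. This gives (20). ■

**Theorem 1.** *Assume (1) and (6). For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $n$, every distribution $\mu$ on $Q$ with (2) satisfies*
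$$R_{n,h}\le(1+\varepsilon)\Psi(k)+C_\varepsilon h^{\beta(1+\alpha)}. \tag{21}$$
*If in addition $h^{\beta(1+\alpha)}=o(\Psi(k))$, then*
$$\sup_fR_{n,h}\sim\sup_fJ_{n,h}\sim\Psi(k),$$
*where $f$ runs over all densities on $Q$ that satisfy (2).*

*Proof.* By (2), the cells that are not good contribute at most $c(2bh^\beta)^{1+\alpha}$ to $R_{n,h}$. It remains to treat the good cells, up to factors $1+O(\varepsilon)$.

*The case $H(0)=\infty$.* Terms of order $1/k$ are negligible by Lemma 4(a). On a good cell, $|D|$ is constant up to a factor $1+O(\varepsilon)$. This has two consequences:

- Moving mass within good cells increases the constant in (2) by at most such a factor.
- By Jensen's inequality, $\Gamma_k(w\mathbb I_E)\le(1+O(\varepsilon))W_E(\int_Ew)$. If $w$ is constant on $E$, the two sides agree up to such a factor.

For the upper bound, let $w=\mu(E)/\lambda(E)$ on each good cell $E$, and $w=0$ elsewhere. After division by $1+O(\varepsilon)$, this function satisfies (2). By (19) and (14), the good cells contribute at most
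$$(1+O(\varepsilon))\Gamma_k(w)+O(1/k)\le(1+O(\varepsilon))\Psi(k)+O(1/k).$$

For the lower bound, take $w$ with (2) and $\Gamma_k(w)\ge(1-\varepsilon)\Psi(k)$. Summation over dyadic levels of $|D|$ shows that a measure with (2) gives the set $\{0<|D|\le t\}$ mass at most $2ct^\alpha/(1-2^{-\alpha})$. Fix $t_1\le t_0$ for which this bound is at most one.

Discard the cells that are not good and those that meet $\{|D|\ge t_1\}$. By (14), this decreases $\Gamma_k(w)$ by at most $C_\varepsilon h^{\beta(1+\alpha)}+O(1/k)=o(\Psi(k))$. Pack each remaining cell as in (20), with $m=(1-C\varepsilon)\int_Ew$. For a suitable $C$, the resulting measure satisfies (2), and so it has mass at most one. Spread the missing mass uniformly over a ball in $Q\cap\{|D|>t_0\}$. The density obtained satisfies (2), and (20) gives
$$J_{n,h}\ge(1-O(\varepsilon)-o(1))\Psi(k).$$

*The case $H(0)<\infty$.* Fix $t>0$. By (17) and (18), the good cells with $\delta_E<t$ contribute at most
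$$\frac Ck\int_{\{0<|D|\le2t\}}\frac{dx}{|D|},$$
which is an arbitrarily small multiple of $1/k$ when $t$ is small.

On the cells with $\delta_E\ge t$, put $v=np(x)$. Uniformly in $E$, $x$ and $\mu$,
$$|D(x)|\,v\,\pi_n(p(x),\bar D_h(x))=\delta_E\,v\,\Pi(v,D(x_E))+o(1). \tag{22}$$
For bounded $v$ this follows from the Poisson approximation of the binomial law and the uniform continuity of $D$. For large $v$, both terms are small by the exponential bounds on $\pi_n$ and $\Pi$. Integrating (22) with respect to $\xi/n$ gives
$$J(E)\le\frac Mn\big(\psi(D(x_E))+o(1)\big).$$
Summing over the cells produces a Riemann sum, and (21) follows.

For the lower bound, reserve a small ball in $Q\cap\{|D|>t_0\}$. Pack each cell with $\delta_E\ge t$ that misses this ball, using bumps of mass $v_E/n$, where
$$\delta_Ev_E\Pi(v_E,D(x_E))\ge\psi(D(x_E))-\varepsilon .$$
The numbers $v_E$ can be taken bounded. The total mass is then $O(1/k)$ and lies in $\{|D|\ge t/2\}$, so (2) holds for large $n$. Put the missing mass on the reserved ball. By (22), each packed cell has
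$$J(E)\ge\frac{M'}n\big(\psi(D(x_E))-\varepsilon-o(1)\big).$$
Sum over the cells and let $n\to\infty$. Then let $\varepsilon$, $t$ and the radius of the ball tend to zero. ■

*Example 1.* Let $Q=[-1,1]^d$ and $D(x)=\operatorname{sign}(x_1)|x_1|^{1/\gamma}$, so that $G(t)=2^dt^\gamma$. The order of $\Psi(k)$ is $1/k$ for $\gamma>1$, $(\log k)/k$ for $\gamma=1$, and $k^{-(1+\alpha)/(2+\alpha-\gamma)}$ for $\gamma<1$.

The extremal densities above are small near $B_0$. The next theorem shows that the logarithm therefore persists under smoothness assumptions on the density.

**Theorem 2.** *Let $D$ be regular and $0\le s\le2$.*

*(a) For all large $n$, uniformly in $h>0$,*
$$\sup_{f\in\mathcal F_s}R_{n,h}\asymp\min\Big\{1,\;h^{2+s}+\frac{\log(2+nh^d)}{nh^d}\Big\}.$$
*In particular,*
$$\inf_{h>0}\,\sup_{f\in\mathcal F_s}R_{n,h}\asymp\Big(\frac{\log n}n\Big)^{\frac{2+s}{d+2+s}}.$$

*(b) Assume (6) and $c'\le nh^{d+2+s}=o(\log(1/h))$. With $A$ given by (4),*
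$$\sup_{f\in\mathcal F_s}R_{n,h}\sim\sup_{f\in\mathcal F_s}J_{n,h}\sim\kappa A\rho_d\,\frac{\log(1/h)}{nh^d}.$$

*Proof.* Assume (6). Apply Proposition 1 to the cells that are not good, and (19) with $\varphi\le\kappa$ to the good cells. The good cells lie in $\{|D|>bh/2\}$, so Lemma 1 gives
$$R_{n,h}\le(1+O(\varepsilon))\,\kappa A\rho_d\frac{\log(1/h)}k+C_\varepsilon\Big(h^{2+s}+\frac1k\Big). \tag{23}$$
This is the upper bound in (b).

For the lower bound in (b), pack the cells with
$$h\log(1/h)\le\delta_E\le1/\log(1/h)$$
with bumps of mass $u^*/(n\delta_E^2)$, and let $w_n$ be the sum of these bumps. By (9),
$$\|w_n\|_s\le\frac{C_\varepsilon}{kh^{2+s}\log^2(1/h)}\to0 .$$
So for large $n$ the completion of $w_n$ belongs to $\mathcal F_s$, and the support of $f_0$ misses the packed cells. By Lemma 1, the sum of $\lambda(E)/\delta_E$ over these cells is asymptotic to $A\log(1/h)$. Now (20) with $m=\infty$ proves (b).

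It suffices to prove (a) along sequences $(n,h)$ with $n\to\infty$. After passing to a subsequence, $h$ is bounded away from zero, or $k$ is bounded, or (6) holds. The first case follows from Proposition 2. In the second, fix $f\in\mathcal F_s$ with $\mu\{D>0\}>0$. The ball $S_{x,h}$ contains no data with probability at least $(1-\Lambda V_dh^d)^n\ge c'$, and then the rule decides $0$. Hence $R_{n,h}\ge c'$.

Now assume (6). If $k>1/h$, the upper bound follows from (23). If $k\le1/h$, it follows from (21) with $\alpha=\beta=1$, together with Lemmas 1 and 4(b).

For the lower bound, take a smooth function $0\le\chi\le1$ that equals one on a ball around a point of $B_0$. Let its support lie in the interior of $Q$ and miss that of $f_0$. Put
$$w=\frac{\chi}{k(D^2+\tau^2)},\qquad\tau=k^{-1/5}.$$
Then $\|w\|_s\le C/(k\tau^4)\to0$, so the completion of $w$ lies in $\mathcal F_s$. Keep $\varepsilon$ fixed, and let $U$ be the part of that ball where $|D|>\max\{\tau,2bh\}$. On $U$ we have $u\le C$ and $|D|w\ge1/(2k|D|)$. By (17), (18) and the argument of Lemma 1,
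$$J_{n,h}\ge\frac{c'}k\int_U\frac{dx}{|D|}-\frac Ck\ge c'\,\frac{\log\min\{k,1/h\}}k .$$
For $k\le h^{-5}$ this is at least $c'(\log k)/k$. For $k>h^{-5}$ we have $(\log k)/k\le Ch^4$. In either case, Proposition 2 completes the lower bound. The last assertion of (a) follows by minimizing over $h$. ■

*Example 2.* Let $Q=[-1,1]^d$ and $D(x)=x_1$, as in Example 2 of [7]. Then $A=2^d$. For $h=n^{-1/(d+4)}$,
$$\sup_{f\in\mathcal F_2}R_{n,h}\sim\frac{2^d\kappa\rho_d}{d+4}\,n^{-4/(d+4)}\log n .$$

So far the unfavorable density has depended on $n$, whereas (12) and (13) concern a fixed density. We pass to a fixed density by superposing examples for a sparse sequence of sample sizes. This is the usual device for individual lower bounds (cf. Chapter 7 of [6]).

**Theorem 3.** *Assume (1) and (6).*

*(a) If $H(0)<\infty$, then $R_{n,h}\le C(1/k+h^\beta)$ for large $n$ and every $\mu$ on $Q$.*

*(b) If $H(0)=\infty$, then there is a $C^\infty$ density, vanishing outside $Q$, for which*
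$$\liminf_{n\to\infty}kR_{n,h}=0\qquad\text{and}\qquad\limsup_{n\to\infty}kJ_{n,h}=\infty .$$

*(c) Under the conditions of Theorem 2(b), there is $f\in\mathcal F_s$ for which*
$$\liminf_{n\to\infty}kR_{n,h}=0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{kJ_{n,h}}{\log(1/h)}=\kappa A\rho_d .$$

*Proof.* Part (a) follows from (17), (18) and the bound $|D|\le2bh^\beta$ on the cells that are not good.

For (b) and (c), we first show that $kR_{n,h}\to0$ if $f$ is a finite sum of bumps with supports in $\{D\ne0\}$. For small $h$, the support of $f$ is covered by good cells. Given $\eta>0$, let $U$ be the compact part of the support where $f\le\eta$. On the rest of the support $p\ge\eta V_dh^d/2$ for small $h$, so by (7) its contribution is exponentially small in $k$. By (17) and (18),
$$\limsup kJ(U)\le C_f\,\lambda(U),$$
with $C_f$ independent of $\eta$. Finally, $\lambda(U)\to0$ as $\eta\to0$, because $f$ vanishes on its support only at boundary points of finitely many balls.

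Next we construct building blocks. Let $j\ge1$ and $t>0$ be given.

For (b), the integral of $1/|D|$ over the interior of $Q\cap\{0<|D|<t\}$ is infinite. By Vitali's covering theorem, this open set contains finitely many disjoint closed balls $B$, with centers $x_B$, such that $|D|$ varies by at most a factor $2$ on each of them and
$$\sum_B\lambda(B)/|D(x_B)|\ge j .$$
Let $w_n$ consist of a bump of mass $\lambda(B)/(kD(x_B)^2)$ on each $B$. Then $w_n$ and all its derivatives tend uniformly to zero. Suppose that a density agrees with $w_n$ within distance $h$ of these balls. For large $n$ we then have $u\le C$ on the balls, and (18) gives
$$kJ_{n,h}\ge c'j-C,$$
with constants independent of $j$.

For (c), use the functions $w_n$ from the proof of Theorem 2(b), with $\varepsilon$ of order $1/j$. For large $n$ they are supported in $\{0<|D|<t\}$. Any density that agrees with $w_n$ within distance $h$ of its support satisfies
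$$kJ_{n,h}\ge(1-O(1/j))\,\kappa A\rho_d\log(1/h).$$

We choose blocks $w^{(1)},w^{(2)},\dots$ inductively, and write $k_n=nh_n^d$. Let $f_{j-1}$ be the completion of the sum of the first $j-1$ blocks. By the first step there is $n_j'>j$ such that $kR_{n,h}\le1/j$ for $f_{j-1}$ at $n=n_j'$. Let $t$ be half the minimum of $|D|$ on the support of $f_{j-1}$. Take $w^{(j)}=w_{n_j}$, with $n_j>j$ so large that the relevant lower bound above applies and the following conditions hold.

- The norm of $w^{(j)}$ is at most $2^{-j}$. Here we use the $C^j$ norm in (b), and $\|\cdot\|_s$ in (c).
- The mass of $w^{(j)}$ is at most $2^{-j}/\max_{i\le j}\big((n_i'+1)(1+k_{n_i'})\big)$.
- Within distance $h_{n_j}$ of the support of $w^{(j)}$, the value of $|D|$ is less than $2t$ and greater than half its minimum on that support.

Let $f$ be the completion of $\sum_jw^{(j)}$. By the first condition, $f$ is $C^\infty$ in (b) and belongs to $\mathcal F_s$ in (c). By the third, $f=w^{(j)}$ within distance $h_{n_j}$ of the support of $w^{(j)}$. This gives the upper limits, where in (c) the reverse inequality comes from Theorem 2(b).

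The error $R_{n,h}$ is the expectation of a $[0,1]$-valued function of $n+1$ independent pairs. Replacing $f_{j-1}$ by $f$ therefore changes it by at most $(n+1)\int|f-f_{j-1}|$. By the second condition, $kR_{n,h}\le1/j+2^{2-j}$ for $f$ at $n=n_j'$. ■

By Lemma 1(c), both (12) and (13) thus fail for every Lipschitz $D$ that changes sign, and for every bandwidth sequence with (6). If $kh^\beta=O(1)$, then (12) holds for all densities on $Q$ if and only if $H(0)<\infty$.

Conjecture (13) becomes true under a local lower bound on the density. No smoothness of the density is needed.

**Lemma 5.** *Let $D$ be regular and assume (6). Suppose that the density lies between two positive constants on a ball in $Q$ centered at a point of $B_0$. Then $J_{n,h}\ge c'/k$ for large $n$, where $c'$ may depend on the distribution.*

*Proof.* After rotating the coordinates and shrinking the ball, we may assume $\partial_1D\ge a>0$ on it. Put
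$$\zeta(x)=h^{-d}\int_{S_{x,h}}D\,d\mu,\qquad\tau=k^{-1/2}.$$
Near the center of the ball, $\zeta$ is continuous, $p\asymp h^d$ and $|\bar D_h|\asymp|\zeta|$.

Consider a line parallel to the first axis that passes close to the center. Parametrize it by $y$, with $D=0$ at $y=0$. Near the center, $\zeta$ has the sign of $y$ for $|y|\ge Ch$. Let $y_-\le y_+$ be its first and last zeros there. Then $y_+\ge0$ or $y_-\le0$, and by symmetry we treat the first case.

For $y_+<y\le y_++\tau$ we have $\zeta>0$ and $D\ge a(y-y_+)$. We also have $\zeta\le C\tau$. Indeed, if $\tau\ge h$, then $|D|\le C\tau$ on the ball of radius $h$ at $y$. If $\tau<h$, the balls at $y$ and $y_+$ differ by a set of volume $O(h^{d-1}\tau)$, on which $|D|\le Ch$.

Thus $np\bar D_h^2\le C$ on this interval. Since $np\to\infty$, Lemma 2 gives $\pi_n\ge c'$ there. The line contributes at least $c'\tau^2$ to $J_{n,h}$, and integration over the lines finishes the proof. ■

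## 6 Conclusion

For every Hölder continuous $D$, we found the exact worst case of the excess error under the weak margin condition, provided that $h^{\beta(1+\alpha)}$ is negligible. It is asymptotically attained by densities concentrated near a densest sphere packing. The estimation error has the conjectured order $1/(nh^d)$ in the worst case exactly when $1/|D|$ is integrable over $\{D\ne0\}$.

For a regular decision boundary, removing the lower bound on the density leaves the approximation error $h^4$ of [7] and [11] intact for densities with a Lipschitz gradient. It multiplies the estimation error by a logarithm. The exact rate of the kernel rule over $\mathcal F_s$ is $(\log n/n)^{(2+s)/(d+2+s)}$.

The sharp constant of the term $h^{2+s}$ is not determined here. At the bandwidth $(\log n/n)^{1/(d+2+s)}$, Theorem 2 therefore gives the exact order only. All lower bounds in this paper concern the kernel rule, and not arbitrary classifiers.
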